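# Greedy algorithms with restricted depth search beyond uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that the Restricted Weak Chebyshev Greedy Algorithm with a constant weakness parameter $t$ converges in uniformly smooth spaces whenever the search depth $N_m$ tends to infinity. For every nondecreasing depth sequence we determine the separable spaces to which this theorem extends. We allow an equivalent norm depending on the dictionary and the depth, and we require convergence for all $t\in(0,1]$. Exactly four classes occur: all spaces, spaces without $\ell_1$, an intermediate class defined by Rademacher averages, and spaces with separable dual. Superlinear polynomial depth gives the third class. For the approximate algorithm with arbitrary errors tending to zero, only the last class occurs. We also show that if type $q$ replaces smoothness in Temlyakov's rate theorem, then for $t\le 1/3$ and $N_m\ge 5m^a$, $a>1$, a factor $(\log m)^{1-1/q}$ is unavoidable. With suitably chosen approximate peak functionals, nothing more is lost.

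## 1. Introduction

Throughout, $X$ is a real, separable, infinite-dimensional Banach space. We write $B$ for the unit ball of $X^*$. Bounded subsets of $X^*$ carry the weak* topology, while separability of $X^*$ refers to the norm.

A *dictionary* is a system $\mathcal D=\{\pm\psi_j\}_{j=1}^\infty$ with $\|\psi_j\|\le1$ and dense span. Repetitions are allowed. A *depth sequence* $\mathcal N=\{N_m\}$ is a nondecreasing sequence of natural numbers tending to infinity. Put
$$\mathcal D(N):=\{\pm\psi_j\}_{j\le N},\qquad \|u\|_N:=\max_{j\le N}|u(\psi_j)|\quad(u\in X^*).$$
We call the elements of $\mathcal D(N_m)$ *visible* at step $m$. Fix $t\in(0,1]$. The following two algorithms come from [T2].

**RWCGA** (Restricted Weak Chebyshev Greedy Algorithm). Start with $f_0=f$. Step $m$ has three parts.

1. Take a peak functional $F_{m-1}$ of $f_{m-1}$, so that $\|F_{m-1}\|=1$ and $F_{m-1}(f_{m-1})=\|f_{m-1}\|$. Select any $\varphi_m$ with
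$$\varphi_m\in\mathcal D(N_m),\qquad F_{m-1}(\varphi_m)\ge t\|F_{m-1}\|_{N_m}.\tag{1.1}$$
2. Take a best approximant $G_m$ to $f$ from $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$.
3. Put $f_m:=f-G_m$, and stop if $f_m=0$.

**RAWCGA** (the approximate version). Sequences $\delta,\eta$ in $[0,1]$ are given. The steps are the same, but the requirements on $F_{m-1}$ and $G_m\in\Phi_m$ are relaxed to
$$\|F_{m-1}\|\le1,\quad F_{m-1}(f_{m-1})\ge(1-\delta_{m-1})\|f_{m-1}\|,\quad \|f-G_m\|\le(1+\eta_m)\operatorname{dist}(f,\Phi_m).$$

An algorithm *converges* if $f_m\to0$ for every $f$ and every realization. Rescaling the whole dictionary changes nothing, so both algorithms can be run in any equivalent norm. Searching all of $\mathcal D$ in the RWCGA gives the WCGA of [T1].

Dilworth, Kutzarova and Temlyakov [DKT] showed that every separable reflexive space can be renormed so that the WCGA converges. Dereventsov [D] gave a smooth norm on $\ell_1$ in which it diverges. The problem of describing the spaces in which it converges is posed in [T3]. These works concern unrestricted search. In [T2] the search is restricted to make it feasible, and the restriction is shown to be harmless in uniformly smooth spaces.

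We show that restricting the depth enlarges the class of spaces in which convergence can be obtained by renorming. Theorem 2.1 identifies this class for every depth sequence. In particular, there is a dictionary for which depth $m^2$ gives convergence for all $t$ in a suitable norm, while depth $2^m$ gives divergence for small $t$ in every equivalent norm. Section 3 treats errors and rates. Our lower bounds make no claim about $t=1$.

Several tools are borrowed. Lemma 2.2 rests on Maurey's empirical method [P]. Entropy and log-determinant potentials are standard in online learning [CL], and the entropy minimization in Theorem 3.3 follows totally corrective boosting [WLR]. The count in Lemma 2.5 is that of [ABCH], and Lemma 2.6 adapts Stegall's construction [S]. Our trees are analogues of the Littlestone and VCL trees in [BHMHY].

## 2. Convergence of the RWCGA

Our starting point is the following result.

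**Theorem A** ([T2, Theorem 3.4]). *If $X$ is uniformly smooth, the RAWCGA converges for all $\mathcal D$, $\mathcal N$, $t\in(0,1]$ and $\delta,\eta\in c_0$. In particular, so does the RWCGA.*

Call $\mathcal N$ *admissible* for $X$ if for every dictionary there is an equivalent norm in which the RWCGA converges for all $t\in(0,1]$.

Let $\xi_i$ be independent random signs. For nonempty $W\subset B$ put
$$\operatorname{rad}_n(W):=\sup_{\|x_i\|\le1}\mathbb E\sup_{u\in W}\frac1n\sum_{i=1}^n\xi_iu(x_i),\qquad \operatorname{rad}(W):=\inf_n\operatorname{rad}_n(W).$$
We call $X$ *countably B-convex* if, for every $\varepsilon>0$, the ball $B$ is a countable union of sets $W$ with $\operatorname{rad}(W)<\varepsilon$. Spaces of type $q>1$ have this property, since $\operatorname{rad}(B)=0$. So do spaces with separable dual, since $\operatorname{rad}(W)$ is at most the norm diameter of $W$.

**Theorem 2.1.** *Let $\lambda:=\liminf N_m/m$ and $\beta:=\liminf m^{-1}\log N_m$.*

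*(i) If $\lambda\le1$, then $\mathcal N$ is admissible for every $X$.*

*(ii) If $1<\lambda<\infty$, then $\mathcal N$ is admissible if and only if $X$ contains no isomorphic copy of $\ell_1$.*

*(iii) If $\lambda=\infty$ and $\beta=0$, then $\mathcal N$ is admissible if and only if $X$ is countably B-convex.*

*(iv) If $\beta>0$, then $\mathcal N$ is admissible if and only if $X^*$ is separable.*

*When $\mathcal N$ is admissible, the norm can be chosen smooth and arbitrarily close to the given one. Otherwise there are a dictionary and an element $f$ for which, in every equivalent norm, the RWCGA has a divergent realization for all sufficiently small $t$.*

The four classes are distinct, as the examples at the end of this section show. Sufficiency in (iv) is a routine extension of [DKT], included for completeness.

### Proof of sufficiency

Fix $\mathcal D$ and $\mathcal N$. For a convex function $R$ write
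$$\Delta R(u,v):=\tfrac12R(u)+\tfrac12R(v)-R\big(\tfrac{u+v}2\big).$$

**Lemma 2.1.** *Let $\mathcal R$ be a countable family of bounded, convex, lower semicontinuous functions on $2B$, and let $0<\alpha<1$. There is a smooth norm with $(1+\alpha)^{-1}\|x\|\le|x|\le\|x\|$ for which the following holds.*

*In any divergent realization of the RWCGA, with any $t$, the functionals $F_m$ lie in $B$ and vanish on $\Phi_m$. Moreover, there are $\sigma>0$, $m_0$, and $y\in B$ vanishing on all $\Phi_m$, such that*
$$F_{m-1}(\varphi_m)\ge\sigma\qquad(m>m_0),\tag{2.1}$$
$$R(F_m)\to R(y),\qquad \sum_m\Delta R(F_{m-1},F_m)<\infty\qquad(R\in\mathcal R).\tag{2.2}$$

*Proof.* Add the functions $u\mapsto u(\psi_j)^2$ to $\mathcal R$ and enumerate the family as $R_1,R_2,\dots$. We may assume $0\le R_n\le1$. On $2B$ define
$$Q(u):=\|u\|+\alpha\sum_n2^{-n}\Big(\frac{R_n(u)+R_n(-u)}2-R_n(0)\Big).$$
The series is convex, vanishes at $0$ and takes values in $[0,1]$. Hence $\|u\|\le Q(u)\le(1+\alpha/2)\|u\|$. The set $B':=\{Q\le1\}$ is convex, symmetric and compact. It is therefore the dual ball of a norm $|\cdot|$ with the required bounds. For each $n$ we can write $Q=c_nR_n+Q_n$, where $c_n>0$ and $Q_n$ is convex and lower semicontinuous.

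Since $Q\le3$, convexity between $w$ and $2w$ gives, for $\kappa\ge0$,
$$Q(w)\le1-\kappa\quad\Longrightarrow\quad(1+\kappa/3)w\in B'.\tag{2.3}$$
If $u,v\in B'$ both peak at $x\ne0$, then (2.3) at their midpoint forces $\Delta Q(u,v)=0$. Thus $u(\psi_j)=v(\psi_j)$ for all $j$, and the norm is smooth. By the Hahn–Banach theorem some peak functional of $f_m$ vanishes on $\Phi_m$. By uniqueness it is $F_m$.

Suppose $d_m:=|f_m|\downarrow d>0$. Let $v\in B'$ vanish on $\Phi_m$ and satisfy $v(f)\ge d$. Applying (2.3) to $(F_m+v)/2$ and evaluating at $f_m$, we get
$$\Delta Q(F_m,v)\le\frac{3(d_m-v(f))}{2d}.$$
Taking $v=F_{m+1}$ and summing proves the second assertion of (2.2).

Let $y$ be a cluster point of $\{F_m\}$. It vanishes on all $\Phi_m$, and $y(f)=d$. Taking $v=y$ gives $\Delta Q(F_m,y)\to0$. Hence $F_m(\psi_j)\to y(\psi_j)$ for all $j$, so $F_m\to y$.

Since $y(f_m)=d$ and $|f_m|\to d$, (2.3) shows that $Q(y)=1$. Therefore
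$$\limsup_m c_nR_n(F_m)\le1-Q_n(y)=c_nR_n(y).$$
Lower semicontinuity of $R_n$ now gives the first assertion of (2.2). Finally, choose $j$ with $y(\psi_j)\ne0$. Then (1.1) gives (2.1) with $\sigma=t|y(\psi_j)|/2$. ∎

**Lemma 2.2.** *Let $W\subset B$ be nonempty and compact. For all $n,N$ there is $Y\subset W$ with $\#Y\le\binom{2N+n-1}{n}$ such that every $u\in W$ is within $4\operatorname{rad}_n(W)$ of $\operatorname{conv}Y$ in $\|\cdot\|_N$.*

*Proof.* Let $h(x):=\max_{u\in W}u(x)$. For each average $x'$ of $n$ elements of $\mathcal D(N)$, put into $Y$ a functional attaining $h(x')$.

Given $x\in\operatorname{conv}\mathcal D(N)$, let $x'$ be the average of $n$ independent random elements of $\mathcal D(N)$ with mean $x$. By symmetrization, both $\mathbb Eh(x-x')$ and $\mathbb Eh(x'-x)$ are at most $2\operatorname{rad}_n(W)$. So for some $x'$ and the corresponding $v\in Y$,
$$h(x)\le v(x')+h(x-x')\le v(x)+h(x'-x)+h(x-x')\le v(x)+4\operatorname{rad}_n(W).$$
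By the minimax theorem, the distance in question equals $\max_x\big(u(x)-\max_{v\in Y}v(x)\big)$, with $x$ ranging over $\operatorname{conv}\mathcal D(N)$. ∎

For a probability vector $\pi$ on a finite set $Y\subset B$, put $\bar\pi:=\sum_v\pi_vv$ and $H(\pi):=\sum_v\pi_v\log(\pi_v\#Y)$. Then $0\le H\le\log\#Y$, and Pinsker's inequality gives
$$\Delta H(\pi,\pi')\ge\tfrac18\|\pi-\pi'\|_{\ell_1}^2.\tag{2.4}$$

Call $W\subset B$ *$\varepsilon$-small* if there are finite sets $Y_m\subset B$ with $\liminf m^{-1}\log\#Y_m=0$ such that, for each $m$, every $u\in W$ is within $\varepsilon$ of $\operatorname{conv}Y_m$ in $\|\cdot\|_{N_m}$.

**Lemma 2.3.** *For every nonempty $\varepsilon$-small set $W$ there are two functions with the following property. If they belong to $\mathcal R$ in Lemma 2.1, then $y\in W$ implies $\sigma<7\varepsilon$.*

*Proof.* We may replace $W$ by its closed convex hull. The first function is the norm distance to $W$. It is lower semicontinuous because the sets $W+sB$ are compact.

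Choose $k_i$ with $h_i:=1+\log\#Y_{k_i}\le4^{-i}k_i$. The second function is $R:=\sum_i2^{-i}P_i$, where
$$P_i(u):=\min_\pi\Big(\|u-\bar\pi\|_{N_{k_i}}+\frac{\varepsilon}{h_i}H(\pi)\Big)$$
and $\pi$ ranges over probability vectors on $Y_{k_i}$. The $P_i$ are convex, continuous and uniformly bounded on $2B$.

Suppose $y\in W$ and $\sigma\ge7\varepsilon$. By (2.2), there is $m_1\ge m_0$ such that $F_m$ is within $\varepsilon$ of $W$ for $m\ge m_1$. Then $P_i(F_m)\le3\varepsilon$, so a minimizer $\pi_m$ satisfies $\|F_m-\bar\pi_m\|_{N_{k_i}}\le3\varepsilon$. For $m_1<m\le k_i$ it follows that
$$\|\pi_{m-1}-\pi_m\|_{\ell_1}\ge(\bar\pi_{m-1}-\bar\pi_m)(\varphi_m)\ge\sigma-6\varepsilon\ge\varepsilon.$$
By (2.4),
$$\sum_m\Delta R(F_{m-1},F_m)\ge2^{-i}(k_i-m_1)\frac{\varepsilon^3}{8h_i}.$$
The right side tends to infinity with $i$, contradicting (2.2). ∎

**Cases (i), (iii), (iv).** It suffices to cover all possible functionals $y$ by countably many $\varepsilon$-small sets, for each $\varepsilon=1,\frac12,\frac13,\dots$. We then put all the functions from Lemma 2.3 into $\mathcal R$, and a divergent realization would have $\sigma=0$.

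In case (iv), cover $B$ by countably many norm balls of radius $\varepsilon$ with centres in $B$.

In case (iii), cover $B$ by countably many sets with $\operatorname{rad}(W)<\varepsilon/4$. Passing to closures does not change $\operatorname{rad}$. Lemma 2.2 gives $\#Y_m\le(2N_m)^n$ with $n=n(W)$. Since $\beta=0$, each $W$ is $\varepsilon$-small.

In case (i), let $W_k$ consist of those $u\in B$ for which, for every $m$, at least $m-k$ of the numbers $u(\psi_j)$, $j\le N_m$, vanish. By (2.1), the elements $\varphi_m$ with $m>m_0$ are linearly independent. Hence $y\in W_{m_0}$.

If $W_k$ is nonempty and $m\ge k$, then $s:=N_m-m+k$ lies in $[0,N_m]$. The set $W_k$ has an $\varepsilon$-net in $\|\cdot\|_{N_m}$ with at most $\binom{N_m}{s}(3/\varepsilon)^s$ points. Since $\lambda\le1$, we have $s=o(m)$ along a subsequence. So $W_k$ is $\varepsilon$-small.

**Case (ii).** Choose $k_i\to\infty$ with $M_i:=N_{k_i}\le(\lambda+1)k_i$. Let $\mathcal M$ be the compact space of Borel probability measures on $2B$. Let $\Sigma_i(\mu)$ be the covariance matrix of $(u(\psi_j))_{j\le M_i}$ under $\mu$. Its diagonal entries are at most $4$, so the functions
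$$a_i(\mu):=k_i^{-1}\log\det(I+\Sigma_i(\mu))$$
are continuous, nonnegative and uniformly bounded.

We claim that $a_i(\mu)\to0$ for each $\mu$. By Rosenthal's theorem [R], every bounded sequence in a space without $\ell_1$ has a weakly Cauchy subsequence. By dominated convergence, the centred functions $u\mapsto u(\psi_j)$ are therefore totally bounded in $L_2(\mu)$.

Given $\varepsilon>0$, they all lie within $\varepsilon$ of a subspace of some finite dimension $l$. Orthogonal projection onto it splits $\Sigma_i$ into two positive semidefinite matrices, one of rank at most $l$ and the other of trace at most $\varepsilon^2M_i$. Thus
$$\log\det(I+\Sigma_i)\le l\log(1+4M_i)+\varepsilon^2M_i,$$
which proves the claim.

Consequently $a_i\to0$ weakly in $C(\mathcal M)$. By Mazur's theorem, for each $n$ some finite convex combination of $\{a_i\}_{i\ge n}$ has norm at most $2^{-n}$. Adding these combinations gives a continuous function
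$$A=\sum_iv_ia_i,\qquad v_i\ge0,\qquad\sum_iv_i=\infty.$$

Let $\mu,\mu'$ have barycentres $u,u'$. Put $w:=((u-u')(\psi_j))_{j\le M_i}$ and $S:=I+\frac12\Sigma_i(\mu)+\frac12\Sigma_i(\mu')$. Then
$$I+\Sigma_i\big(\tfrac{\mu+\mu'}2\big)=S+\tfrac14ww^{T},\qquad w^TS^{-1}w\ge\max_j\frac{w_j^2}{S_{jj}}\ge\frac{\|u-u'\|_{M_i}^2}5.$$
Concavity of $\log\det$ now gives
$$a_i\big(\tfrac{\mu+\mu'}2\big)\ge\frac{a_i(\mu)+a_i(\mu')}2+\frac1{k_i}\log\Big(1+\frac{\|u-u'\|^2_{M_i}}{20}\Big).\tag{2.5}$$

Define $R(u):=-\max\{A(\mu):\mu\text{ has barycentre }u\}$. This function is bounded, convex by (2.5), and lower semicontinuous by compactness. Apply Lemma 2.1 with $\mathcal R=\{R\}$. For a divergent realization, (2.1) and (2.5) give
$$\sum_{m>m_0}\Delta R(F_{m-1},F_m)\ge\log\Big(1+\frac{\sigma^2}{20}\Big)\sum_iv_i\frac{(k_i-m_0)_+}{k_i}=\infty.$$
This contradicts (2.2). ∎

### Proof of necessity

A *splitting tree* for $f$ is a rooted tree in which each node $\nu$ carries a finite family $\mathcal G_\nu$ of at least two vectors with sum $f$. The sizes of the families and the norms of their members are uniformly bounded. The children of $\nu$ are indexed by the members of $\mathcal G_\nu$. Passing to the child $g$ *spends* all members other than $g$. Let $s(\nu)$ be the number of vectors spent on the way from the root to $\nu$.

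**Lemma 2.4.** *Suppose that the root family has $T+1\le N_T$ members, and that:*

*(a) the span of the vectors spent on any path from the root has distance at least $c>0$ from $f$;*

*(b) a bounded sequence $\{\psi_j\}$ with dense span begins with the root family, and $\mathcal G_\nu\subset\mathcal D(N_{s(\nu)+1})$ for every other node.*

*Then in every equivalent norm, for all sufficiently small $t$, the RWCGA for $f$ has a divergent realization. It satisfies $F_{m-1}(\varphi_m)\ge t\sup_{g\in\mathcal D}F_{m-1}(g)$ for $m\ge T$.*

*Proof.* Use any peak functionals $F_m$ that vanish on $\Phi_m$. Start at the root, and mark members of the current family as they are selected. When only one member is unmarked, pass to the child it indexes.

If $N_m\le T$, then $m<T$, and any legitimate choice belongs, up to sign, to the root family. At least two members remain unmarked after these steps. At all later steps the current family is visible, by (b).

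The selected vectors are always among those spent on some path. By (a), $F_{m-1}(f)=|f_{m-1}|\ge c'$, where $c'>0$ depends on the norm. So some member $g$ of the current family satisfies $F_{m-1}(g)\ge c'/\max_\nu\#\mathcal G_\nu$. It is unmarked, because $F_{m-1}$ vanishes on $\Phi_{m-1}$. Since $\mathcal D$ is bounded, we may select $g$ once $t$ is small enough. The error stays at least $c'$. ∎

**Case (ii).** The following construction works whenever $\lambda>1$. Let $f=e_0,e_1,\dots$ be equivalent to the unit vector basis of $\ell_1$. Choose an integer $a\ge1$ with $(a+2)/a<\lambda$.

The root family consists of $e_1,\dots,e_T$ and $f-e_1-\dots-e_T$. All nodes of a level $k\ge1$ carry the same family, consisting of $a$ new basis vectors and $f$ minus their sum.

Given a path, define a functional to be $1$ on $e_0$ and on each basis vector that indexes a child on the path, and $0$ on the other basis vectors. It annihilates the spent vectors and extends to $X$ with uniformly bounded norm. This gives (a).

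List the families level by level. After each family except the root family, insert one term of a sequence dense in the unit ball of $X$. Level $k$ has $s=T+(k-1)a$, and its family ends by position
$$T+1+k(a+2)\le\frac{a+2}{a}s+a+3.$$
For large $T$, the right side is at most $N_s$ for all $s\ge T$. So Lemma 2.4 applies.

**Cases (iii) and (iv).** Say that a nonempty set $\Gamma\subset B$ has property $(P_n)$ with constant $L$ if the following holds. For every nonempty relatively open $U\subset\Gamma$, finite $Y\subset X^*$ and $\alpha>0$, there are vectors $z_1,\dots,z_n$ of norm at most $L$, annihilated by $Y$, and functionals $u_\theta\in U$ such that
$$|u_\theta(z_i)-\theta_i|<\alpha\qquad(\theta\in\{0,1\}^n,\ i\le n).$$

**Lemma 2.5.** *If $X^*$ is not separable, some $\Gamma$ has $(P_1)$. If $X$ is not countably B-convex, some $\Gamma$ has $(P_n)$ for all $n$, with the same constant.*

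*Proof.* In the first case call a set *thin* if it lies within $\varepsilon$ of a finite-dimensional subspace. In the second, call $W$ thin if $\operatorname{rad}(W)<\varepsilon$. For some $\varepsilon>0$, the ball $B$ is not a countable union of thin sets.

Remove from $B$ all relatively open sets that are countable unions of thin sets. As $B$ has a countable base, the removed part is itself such a union. The remainder $\Gamma$ is therefore nonempty, and no nonempty relatively open $U\subset\Gamma$ is thin.

In the first case, choose $u_0\in U$, and then $u_1\in U$ at distance greater than $\varepsilon$ from $\operatorname{span}(Y\cup\{u_0\})$. By duality there is $z$, annihilated by $Y\cup\{u_0\}$, with $u_1(z)=1$ and $\|z\|\le1/\varepsilon$.

In the second case, for any $M$ choose $x_1,\dots,x_M$ in the unit ball with $\mathbb E\sup_{u\in U}\sum\xi_iu(x_i)\ge3\varepsilon M/4$. Let $S$ be a maximal $\varepsilon/2$-separated set, in $\ell_\infty^M$, of vectors $(u(x_i))_i$ with $u\in U$. The standard subgaussian maximal inequality gives
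$$3\varepsilon M/4\le\varepsilon M/2+\sqrt{2M\log\#S}.$$
Thus $\log\#S\ge\varepsilon^2M/32$.

Round all coordinates to a grid of $k$ points, independent of $M$, with error less than $\varepsilon\min(1,\alpha)/16$. Any two rounded vectors still differ by at least $\varepsilon/4$ in some coordinate.

A *box* of a set of rounded vectors is a product $\prod_{i\in I}\{a_i,b_i\}$, with all $b_i-a_i\ge\varepsilon/4$, contained in the projection of that set onto the coordinates $I$. We allow $I=\emptyset$. We claim that a set of at least $(3Mk^2)^l$ rounded vectors has at least $2^l$ boxes.

This is clear for $l=0$. For $l\ge1$, split the set into disjoint pairs. At least $(3Mk^2)^{l-1}$ pairs are separated at the same coordinate $i$ by the same values $a,b$. By induction, the subsets with $i$th coordinate $a$ and $b$ each have at least $2^{l-1}$ boxes, and none of these boxes involves $i$. All of them are boxes of the whole set. Each box common to the two subsets gives one more, by multiplication with $\{a,b\}$. This proves the claim.

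There are thus at least $\exp(cM/\log M)$ boxes for large $M$. Only polynomially many have $\#I$ below a given bound, so we obtain boxes with $\#I$ arbitrarily large. In a large enough box there are $2n$ indices that share the same pair $a,b$ and whose vectors $(v(x_i))_{v\in Y}$ are as close together as we wish. Relabel them $1,\dots,2n$ and put
$$z_i:=\frac{x_{2i}-x_{2i-1}}{b-a}.$$
Then $\|z_i\|\le8/\varepsilon$, and every pattern $\theta$ is realized in $U$ with error less than $\alpha/2$. A perturbation of norm less than $\min(1,\alpha/2)$ moves each $z_i$ into the common kernel of $Y$. We may take $L=8/\varepsilon+1$. ∎

The next lemma allows several trees to be followed independently, with exact values.

**Lemma 2.6.** *Consider $d$ rooted trees in which the children of each node $\nu$ are indexed by $\{0,1\}^{n_\nu}$. Suppose $\Gamma$ has all the properties $(P_{n_\nu})$ with constant $L$. Let $e_0,\dots,e_T\in X$ be linearly independent.*

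*Then there are vectors $z_{\nu,i}$, $i\le n_\nu$, of norm at most $L$, and a constant $C$, with the following property. Given one finite path from each root and numbers $c_j\in\{0,1\}$, there is $y\in X^*$ with $\|y\|\le C$, $y(e_j)=c_j$, and $y(z_{\nu,i})=\theta_i$ whenever one of the paths passes from $\nu$ to its child $\theta$.*

*Proof.* We process the nodes one at a time, parents before children. An unprocessed node is *waiting* if it is a root or its parent has been processed. Each waiting node $\mu$ has a nonempty relatively open set $U_\mu\subset\Gamma$, initially $\Gamma$. We also keep a finite biorthogonal system, initially $(e_j,e_j^*)$.

Let $\nu$ be the $k$th node, let $n=n_\nu$, and let $E$ be the span of the vectors constructed so far. Choose $\alpha>0$ with $(L+2)n\alpha\le2^{-k}$. Shrink $U_\nu$ so that any two of its elements differ by at most $\alpha$ on the unit ball of $E$.

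Let $Y$ consist of the biorthogonal functionals and one point from the set of each other waiting node. Apply $(P_n)$ to $U_\nu$ to obtain $z_{\nu,i}$ and $u_\theta$. Give the child $\theta$ the set
$$\{u\in U_\nu:|u(z_{\nu,i})-\theta_i|<\alpha\text{ for all }i\}.$$
Replace the set of each other waiting node by its part on which $|u(z_{\nu,i})|<\alpha$ for all $i$. All these sets are nonempty and relatively open.

To extend the biorthogonal system, let $x=e+\sum a_iz_{\nu,i}$ with $e\in E$ and $\|x\|\le1$. Let $a=\max_i|a_i|=|a_j|$, and let $\theta$ be the $j$th unit vector. Applying $u_\theta-u_0$ to $x$ gives
$$a\le2+\alpha(1+Lna)+2\alpha na\le3+a/2.$$
So $a\le6$, and the Hahn–Banach theorem provides biorthogonal functionals $z_{\nu,i}^*$ of norm at most $6$ that vanish on $E$. The old functionals annihilate the new vectors by the choice of $Y$.

Given $d$ paths, take a moment when all their nodes have been processed. Extend each path to a waiting node, choose a functional in the set of that node, and let $u$ be the sum of these $d$ functionals. At each node on the paths, every value $u(z_{\nu,i})$ differs from its prescribed value by less than $d\alpha$, with the $\alpha$ used for that node. These errors sum to at most $d$. Correcting them, and the values at the $e_j$, by the biorthogonal functionals gives $y$ with
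$$\|y\|\le7d+\sum_j(1+d\|e_j\|)\|e_j^*\|.\qquad∎$$

We now build a splitting tree for $f=e_0$. Its root family is again $e_1,\dots,e_T,\ f-e_1-\dots-e_T$. All other families are pairs $\{z,f-z\}$. Spending $z$ records the bit $0$, and spending $f-z$ records the bit $1$.

Divide the steps after $T$ into stages $(T_{s-1},T_s]$ of lengths $n_s$, where $T_0=T$. The stages use the $d$ trees of Lemma 2.6 in cyclic order. Thus a node at level $l$ of tree $j\in\{1,\dots,d\}$ has $n_\nu=n_{j+ld}$.

During stage $s$, with $\nu$ the current node of the relevant tree, the families are $\{z_{\nu,i},f-z_{\nu,i}\}$ for $i=1,\dots,n_s$, in this order. The recorded bits determine a child of $\nu$, which becomes the current node of that tree. Lemma 2.6 gives condition (a): take $c_0=1$, and for $j\ge1$ take $c_j=1$ exactly when $e_j$ is unspent.

At a given step of stage $s$, the number of pairs that can occur is at most
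$$2^{\,n_{s-d}+n_{s-2d}+\cdots},$$
where terms with nonpositive index are omitted. Suppose that at step $m$ this is at most $w_m$, where $w_m\ge1$ is nondecreasing. List the root family first. Then, for each $m>T$, list the pairs possible at step $m$, followed by one term of a sequence dense in the unit ball. The entries up to step $m$ occupy at most $4mw_m$ positions. Hence Lemma 2.4 applies provided
$$4mw_m\le N_m\qquad(m\ge T).\tag{2.6}$$

In case (iv), take $n_s=1$, $d>(\log2)/\beta$ and $w_m=2^{m/d}$. Then (2.6) holds for large $T$.

In case (iii), take $d=2$. Choose $T$ so that $N_m\ge4m$ for $m\ge T$, and put $T_1=T+1$. For $s\ge3$, choose $T_{s-1}>T_{s-2}$ so large that $N_m\ge4m2^{T_{s-2}}$ for $m\ge T_{s-1}$. This is possible since $\lambda=\infty$. Then (2.6) holds with $w_m=1$ for $m\le T_2$ and $w_m=2^{T_{s-2}}$ in stage $s\ge3$. In effect, one tree occupies the algorithm until the depth is sufficient for the next level of the other.

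Theorem 2.1 is proved. ∎

### Examples

The $\ell_1$ construction works for all $\lambda>1$. By sufficiency in (iii), a countably B-convex space therefore contains no $\ell_1$. So the four classes are nested. The space $\ell_1$ separates the first two, and the following examples separate the others.

**Example 1: type 2 with nonseparable dual.** James [J2] constructed a nonreflexive space of type 2. Like every nonreflexive space [J1], it has vectors $x_i$ and functionals $x_j^*$ of norm at most one with $x_j^*(x_i)=1/2$ for $j\le i$ and $x_j^*(x_i)=0$ for $j>i$.

On step functions on $[0,1)$ with mesh $2^{-n}$, define a linear map by $\iota_n\mathbf 1_{[0,i2^{-n})}=x_i/2$. Then $x_j^*(\iota_ng)=\frac14g((j-1)2^{-n})$. Let $Z$ be the completion of the dyadic step functions in the norm $\lim_{\mathcal U}\|\iota_ng\|$, where $\mathcal U$ is a free ultrafilter.

The space $Z$ has type 2. Indicators of dyadic intervals have norm at most $1$, and point evaluations have norm at most $4$. Distinct point evaluations are at distance at least $1$, so $Z^*$ is not separable. Thus depth $m^2$ is admissible for $Z$, and depth $2^m$ is not.

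**Example 2: no $\ell_1$, but not countably B-convex.** Let $\Omega=\prod_{n\ge1}\{-1,1\}^n$. For an initial segment $\nu$ of length $n-1$ and $i\le n$, put $z_{\nu,i}(\omega)=\omega_n(i)$ if $\omega$ begins with $\nu$, and $z_{\nu,i}(\omega)=0$ otherwise.

Any sequence of these functions has either a constant subsequence or a subsequence whose supports shrink to a point. Hence it has a pointwise convergent subsequence. By [GM], every bounded family in $C(\Omega)$ with this property can be represented as $z(\omega)=\tilde\omega(\tilde z)$, using bounded maps into $X$ and $X^*$, where $X$ contains no $\ell_1$. Our family is countable, so $X$ can be taken separable.

Choose $c>0$ so that all $c\tilde z$ and $c\tilde\omega$ have norm at most one. If $B=\bigcup_kW_k$, then by Baire's theorem some set $\{\omega:c\tilde\omega\in W_k\}$ is dense in a cylinder. For every large $n$, it realizes all sign patterns on $z_{\nu,1},\dots,z_{\nu,n}$ for a suitable $\nu$. Hence $\operatorname{rad}(W_k)\ge c^2$. For this space, depth $2m$ is admissible, and no depth with $N_m/m\to\infty$ is.

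## 3. Convergence of the RAWCGA

Theorem A permits errors that tend to zero arbitrarily slowly. If this much stability is required, restricting the depth no longer helps.

**Theorem 3.1.** *For any depth sequence $\mathcal N$, the following are equivalent.*

*(a) $X^*$ is separable.*

*(b) For every dictionary there is an equivalent norm in which the RAWCGA converges for all $t\in(0,1]$ and all $\delta,\eta\in c_0$.*

*Proof.* The implication (a)⇒(b) is a variant of the result of [DKT]. A space with separable dual has an equivalent norm whose dual norm is locally uniformly rotund [DGZ, Chapter II]. Work in that norm, and suppose $\operatorname{dist}(f,\Phi_m)\downarrow d>0$.

Take $y$ of norm one, vanishing on all $\Phi_m$, with $y(f)=d$. Then $|f_m|\to d$ and $(F_m+y)(f_m)\to2d$. Local uniform rotundity gives $F_m\to y$ in norm, so $F_{m-1}(\varphi_m)\to0$. This contradicts (1.1), since $y(\psi_j)\ne0$ for some $j$.

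Now let $X^*$ be nonseparable. Take the dictionary and the element constructed above for the depth $2^{m-1}$. In any equivalent norm, Lemma 2.4 gives a divergent realization $(\varphi_k,f_k,F_k)$ with $\varphi_1=\pm\psi_1$. Choose $k_0\ge T$ such that $|f_{k-1}|\le2|f_k|$ for $k\ge k_0$. We slow this realization down to fit $\mathcal N$.

For finitely many steps take $\delta_m=1$ and the zero functional, so that every visible choice is legitimate. Repeat $\varphi_1$ until $\varphi_1,\dots,\varphi_{k_0}$ are all visible, and then select them.

Afterwards, suppose the current span is $\Phi_k$. If $\varphi_{k+1}$ will be visible at the next step, use the residual $f_k$ and the functional $F_k$, and select $\varphi_{k+1}$. Otherwise use the residual $f_{k-1}$ and the functional $F_{k-1}$, and select $\varphi_k$ again. This is allowed with $\eta_m=|f_{k-1}|/|f_k|-1$.

Both selections satisfy (1.1), by the last assertion of Lemma 2.4. Since $k\to\infty$, we have $\eta\in c_0$, and the realization diverges. ∎

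We turn to rates. Let $1<q\le2$, $p=q/(q-1)$ and $r=1/p$. Following [T2], let $\mathcal A_1^b(K,\mathcal D)$ consist of the $f$ satisfying $\operatorname{dist}(f,\operatorname{conv}\mathcal D(n))\le Kn^{-b}$ for all $n$.

**Theorem B** ([T2, Theorem 2.4]). *If $X$ has modulus of smoothness of power type $q$ and $N_m\ge C_1m^{r/b}$, then the RWCGA gives $\|f_m\|\le C_2m^{-r}$ on $\mathcal A_1^b(K,\mathcal D)$.*

For best $m$-term approximation of order $m^{-r}$, type $q$ suffices [P, DGDS]. The next theorem shows that it does not suffice for a weak search, whatever functionals are used. In particular, the lower bound applies in every equivalent norm. Its target $\psi_1$ belongs to all the classes $\mathcal A_1^b(K,\mathcal D)$.

**Theorem 3.2.** *There are a space of type $q$, a dictionary and $c>0$ with the following property. Let $t\le1/3$, let $N_k\ge5k$ for all $k$, and fix $m$. For any rule that chooses $F_{k-1}\in X^*$ from the preceding steps, one can select $\varphi_1,\dots,\varphi_m$ satisfying (1.1) so that*
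$$\operatorname{dist}(\psi_1,\Phi_m)\ge c\min_{k\le m}\min\Big\{1,\frac{\log(N_k/k)}k\Big\}^r.$$

*Proof.* Work in $\mathbb R\oplus_q\ell_q(Z)$, with $Z$ from Example 1. This space has type $q$. Let $e=(1,0)$. For a dyadic interval $J$ of length $2^{-l(J)}$, let $J^+$ be its right half, and let $z_{i,J}$ be $\mathbf 1_{J^+}$ placed in the $i$th copy of $Z$.

List $e$ first. Then list the pairs $z_{i,J},\ e-z_{i,J}$, each in this order, by nondecreasing weight $i4^{l(J)}$. Let $X$ be the closed span of the list. Dividing by $2$ gives a dictionary, and we suppress this factor.

At most $\sum_l2^lM4^{-l}=2M$ pairs have weight at most $M$. Put
$$L_k:=1+\Big\lfloor\log_4\frac{N_k}{5k}\Big\rfloor,\qquad n:=\max_{k\le m}\lceil k/L_k\rceil.$$
The pairs with $i\le k$ and $l(J)<L_k$ have weight at most $N_k/5$, so they are visible at step $k$.

We maintain dyadic intervals $J_1,\dots,J_n$, initially $[0,1)$, and halve at most one of them at each step. Two conditions will be preserved:

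* For any points $\omega_i\in J_i$, the functional $y(a,g_1,g_2,\dots)=a+\sum_{i\le n}g_i(\omega_i)$ annihilates all selected elements.
* If $J_i\subset J^+$, then both members of the pair $(i,J)$ are visible.

At step $k$, write $F=F_{k-1}$ and $\mu=\|F\|_{N_k}$.

Suppose $|F(e)|\ge2\mu/3$. Since $\sum_il(J_i)<k$, some $i\le\lceil k/L_k\rceil$ has $l(J_i)<L_k$. The pair $(i,J_i)$ is visible, and one of its members has $|F|\ge\mu/3$. Select that member with the appropriate sign. Replace $J_i$ by its left half if the member is $z_{i,J_i}$, and by its right half otherwise.

Suppose $|F(e)|<2\mu/3$. Then $\mu$ is attained on a member of some pair $(i,J)$. Both members have $|F|\ge\mu/3$, and $z_{i,J}$ is visible. Make the following selection, again with the appropriate sign.

* If $i>n$ or $J_i\cap J^+=\emptyset$, select $z_{i,J}$.
* If $i\le n$ and $J_i\subset J^+$, select $e-z_{i,J}$, which is visible by the second condition.
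* Otherwise $J\subset J_i$. Select $z_{i,J}$, and replace $J_i$ by its half that misses $J^+$. If this is the right half, then $J\ne J_i$. The pair $(i,J_i)$ then precedes $(i,J)$ and is visible.

Both conditions are preserved in every case. At the end, $y(e)=1$ and $\|y\|\le4(n+1)^r$. Since $\log(N_k/k)\le3L_k$, the theorem follows. ∎

If also $\beta>0$, one value of $n$ serves all $m$. In this example the RWCGA then diverges in every equivalent norm with the fixed parameter $t=1/3$.

Finally we check that the logarithm in Theorem 3.2 has the correct power. No renorming is needed for this.

**Theorem 3.3.** *Let $X$ have type $q$ with constant $\gamma$, and let $t\in(0,1]$ and $\delta_*\in(0,1)$. For every $\mathcal D$ and $\mathcal N$ there is a rule, independent of $b$ and $K$, for choosing the functionals in the RAWCGA with $\delta_m=\delta_*$ and $\eta_m=0$, such that*
$$\|f_m\|\le C(q,\gamma,t,\delta_*)\Big(KN_{\lceil m/4\rceil}^{-b}+\Big(\frac{\log(2+N_m/m)}m\Big)^r\Big),\qquad m\ge2,$$
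*for every $f\in\mathcal A_1^b(K,\mathcal D)$ and all selections satisfying (1.1).*

*Proof.* At step 1 use any peak functional. We describe the steps $k\in(n,2n]$, where $n$ is a power of two. Put $N=N_{2n}$. For $s\in\{1,\frac12,\frac14,\dots\}$ let
$$U_{s,k}:=\{u\in B:\|u\|_{N_k}\le s\}.$$
Since $\operatorname{rad}_l(B)\le\gamma l^{-r}$, Lemma 2.2 with $l=\lceil(32\gamma/(ts))^p\rceil$ gives a finite subset of $U_{s,k}$ whose convex hull approximates $U_{s,k}$ within $ts/8$ in $\|\cdot\|_N$. Let $Y_s$ be the union of these subsets over $k\in(n,2n]$. Then
$$\log\#Y_s\le Cs^{-p}\log(2+Ns^p)+\log n.$$

At step $k$, let $a$ be the largest number of the form $(1-\delta_*)^j$, $j\in\mathbb Z$, not exceeding $\|f_{k-1}\|$. The set
$$V:=\{u\in B:u|_{\Phi_{k-1}}=0,\ u(f)\ge a\}$$
is nonempty, and each of its members is a permitted functional. Take the least $s$ with $V\cap U_{s,k}\ne\emptyset$, and give the step the label $(a,s)$. If there is no least $s$, use any member of $V$.

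For a labelled step, consider the pairs $(F,\pi)$ such that $F\in V\cap U_{s,k}$, $\pi$ is a probability vector on $Y_s$ supported in $U_{s,k}$, and $\|F-\bar\pi\|_N\le ts/8$. They form a nonempty compact convex set. Choose a pair minimizing $H(\pi)$, and put $F_{k-1}=F$.

Suppose steps $k<k'$ have the same label, with chosen pairs $(F,\pi)$ and $(F',\pi')$. The second pair is feasible at step $k$ as well. Minimality of $s$ gives $F(\varphi_k)\ge ts/2$, while $F'(\varphi_k)=0$. Hence
$$s\|\pi-\pi'\|_{\ell_1}\ge(\bar\pi-\bar\pi')(\varphi_k)\ge ts/4.$$
The midpoint of the two pairs is feasible at step $k$, so (2.4) gives $H(\pi')\ge H(\pi)+t^2/64$. Each label therefore occurs at most $1+64t^{-2}\log\#Y_s$ times.

Put $\varepsilon:=(1-\delta_*)\|f_{2n}\|\le1$, and suppose $\varepsilon>2KN_n^{-b}$. At all the steps considered, $a\ge\varepsilon$. Every $u\in V$ satisfies $a\le u(f)\le\|u\|_{N_k}+KN_n^{-b}$. Thus each step has a label with $\varepsilon\le a\le2s$. For a given $s$ there are at most $C(1+\log(2s/\varepsilon))$ possible values of $a$. Summing over dyadic $s\ge\varepsilon/2$ yields
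$$n\le C\varepsilon^{-p}\log(2+N\varepsilon^p)+C\log^2(4/\varepsilon)\log(2n).$$

Let $x=n\varepsilon^p$. If $x\ge1$ and $n$ exceeds a suitable constant, the last term is at most $n/2$. Then $x\le C\log(2+xN/n)$, which gives $x\le C'\log(2+N/n)$. In the remaining cases this bound is immediate. For general $m$, choose $n$ with $2n\le m<4n$ and use $\|f_m\|\le\|f_{2n}\|$. ∎

For example, let $t\le1/3$ and $N_m=\lceil5m^a\rceil$, where $a>1$ and $a\ge r/b$. By Theorems 3.2 and 3.3, the best rate that a choice of functionals can guarantee on $\mathcal A_1^b(K,\mathcal D)$, over all spaces of type $q$ and all dictionaries, is exactly $(\log m/m)^{1-1/q}$.
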